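# When Does the Safe-Reachable Set Decide a Reach-Avoid Game? A Classification of Velocity Sets and Terrains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the robot models for which a reach-avoid game between one attacker and any number of defenders is decided by comparing arrival times. We consider first-order robots that can move in every direction in an obstacle-free domain. Defenders are at least as mobile as the attacker, and capture radii are measured in defender travel time. A model is *exact* if, for all compact targets, capture radii and initial positions, the defenders win precisely when the attacker's safe-reachable set misses the target. For identical robots with a fixed convex velocity set, we prove that exactness holds if and only if this set is a centered ellipsoid, or a polytope whose facets facing any one direction share a vertex. For identical robots whose position-dependent velocity sets define a smooth complete Finsler metric, it holds if and only if travel time is the distance of Euclidean or hyperbolic space. In the same smooth class, a large enough speed ratio restores exactness on each compact set of initial positions if and only if time-optimal paths are unique. In every exact model, a sampled state feedback wins whenever winning is possible.

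**Index Terms.** Multirobot systems, reach-avoid games, dominance regions, convex geometry, optimal control.

## I. Introduction

A team of robots that protects a region must know which of its members can stop a given intruder. In principle a Hamilton-Jacobi-Isaacs (HJI) equation answers this question [1]. That equation is posed on the joint state space of all the robots, so it can be solved only for very small teams.

Liu et al. [2] avoid this difficulty with the *safe-reachable set* (SRS), the set of points that the attacker can reach whatever the defenders do. For single integrators with Euclidean speed bounds, in a convex domain with a convex target, they show that a coalition of defenders no slower than the attacker wins exactly when the SRS misses the target. Their allocation of coalitions to attackers rests on this test, and they name more complex agent models as future work.

The test itself makes sense far more generally, since it needs only one travel-time function per robot. It can be evaluated for a quadcopter with separate horizontal and vertical speed limits, for a vessel in a current, or for a rover on uneven ground. One of its verdicts is always right: if the SRS meets the target, the attacker wins. The other verdict is the one a defense planner relies on, and it can be wrong. A defender that would win the race to each of two points may have to choose between them before the attacker does.

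This paper determines when that failure is impossible. We reduce the game to a one-step geometric property of a single defender and then classify the models that have it. The answer is rigid for identical robots. For faster defenders it includes large classes of nonuniform and anisotropic models, in which $N+1$ travel-time functions decide a game with $n(N+1)$ state variables.

### A. Related Work

The SRS goes back to the safe region of Isaacs [3] and takes its name from [4]. It is also called the dominance region. For Euclidean speed bounds, strategies that confine the attacker to this region, or to a small neighborhood of it, were developed in [5]–[7], and the region underlies the matching method of [8]. Zhao and Ji [9] prove that the test is correct in Euclidean space for all closed targets, all capture radii and all speed ratios of at least one. Ivanov and Koshkin [10] show that, for convex targets, sufficiently fast sampling does not change the value. All of these results use round velocity sets that do not depend on position.

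Arrival-time constructions have also been used with obstacles, varying speeds and flow fields [11]–[13], where they describe open-loop play. Huang et al. [7] ask when a nonanticipative defender can enforce the dominance region. They answer positively in the free plane by means of an angle inequality. For planar obstacles they give a counterexample and a necessary condition. Our Theorem 4 extends their inequality, and the exit-point strategy of [5], [7], [9], to a necessary and sufficient condition for a class of smooth models. Conditions under which open-loop constructions give the value of a game are classical [14]. To our knowledge, however, the velocity sets and terrains for which the SRS test is correct have not been identified before.

The one-step property used below resembles Kirszbraun's extension property for Lipschitz maps. Grünbaum [15] and Schönbeck [16] studied the full extension property in normed spaces, where ellipsoids and parallelotopes also appear. Our property involves only the maps that arise from the game, and our velocity sets need not be symmetric. The link between flat bisectors and ellipsoids is classical [17], and we prove the version that we need. We use the Lang–Schroeder extension theorem [18] and Busemann's bisector theorem [19] as cited results.

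### B. Contributions

For the models of Section II, our contributions are as follows.

1. We characterize exactness by a one-step response property and give a winning sampled feedback for any number of defenders (Theorem 1).
2. We classify, in every dimension $n\ge2$, the position-independent convex velocity sets that are exact for identical robots (Theorem 3). No smoothness or symmetry is assumed. For different position-independent sets, with the defender's strictly convex, exactness is equivalent to convexity of the point-capture dominance regions (Theorem 2).
3. For smooth position-dependent models, a large speed ratio gives exactness on compact sets of initial positions if and only if optimal paths are unique (Theorem 5). For negatively curved terrain we give the best ratio that the curvature bounds can guarantee (Proposition 8).
4. Among smooth models with identical robots, only Euclidean and hyperbolic spaces are exact (Theorem 6).

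Exactness refers to all compact targets. Our counterexamples use finite targets in general, and line segments in Theorem 2. Obstacles and higher-order dynamics are not treated.

### C. Organization and Notation

Section II formulates the problem and Section III reduces it to the response property. Sections IV and V treat position-independent and position-dependent models. Section VI gives examples. The longer proofs of the propositions are in the Appendix.

We write $|\cdot|$ for the Euclidean norm and $[x,y]$ for a segment. A *body* is a compact convex set with the origin in its interior. Its *gauge* is $g_U(v)=\min\{t\ge0: v\in tU\}$. Standard facts on Finsler geodesics, cut points and exponential maps are taken from [20].

## II. Problem Formulation

The domain $\mathcal D$ is a connected smooth manifold without boundary, of dimension $n\ge2$. An attacker at $e$ and defenders at $p_1,\dots,p_N$ follow locally Lipschitz paths with

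$$\dot e\in U(e),\qquad \dot p_i\in V_i(p_i),\qquad U(x)\subset V_i(x)\ \text{ for all }x. \tag{1}$$

Each *velocity field* $U,V_i$ assigns a body to every tangent space. All fields in a game belong to one of two classes.

- **Constant fields.** Here $\mathcal D=\mathbb R^n$ and the body does not depend on position. It is otherwise arbitrary.
- **Smooth fields.** The bodies vary smoothly and have smooth boundaries of positive curvature. The Finsler metric given by their gauges is forward and backward complete.

Let $a(x,y)$ and $b_i(x,y)$ be the minimum travel times from $x$ to $y$ for the attacker and for defender $i$. They are continuous, satisfy the triangle inequality, are attained by *optimal paths*, and have compact forward and backward balls. They need not be symmetric. By (1), $b_i\le a$.

Defender $i$ *captures* the attacker when

$$b_i(p_i,e)<\rho_i, \tag{2}$$

where $\rho_i>0$. For round velocity sets this is the capture condition of [2]. The target $\mathcal G\subset\mathcal D$ is compact. The attacker succeeds if $e(t)\in\mathcal G$ for some $t$ and no capture occurs during $[0,t]$.

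A defense strategy is a nonanticipative map from attacker paths to defender paths: attacker paths that agree on $[0,t]$ receive answers that agree on $[0,t]$. The defenders *win* if some strategy prevents success for every attacker path. Our negative results hold against all such strategies, while our positive results use only sampled positions.

**Definition 1 (Safe-Reachable Set).** The SRS $\Omega$ consists of the endpoints of attacker paths along which no motion of the defenders produces a capture.

**Definition 2 (Exactness).** Consider one defender with field $V$. The pair $(U,V)$ is *exact at* $(p,e)$ if, for every $\rho>0$ and every compact $\mathcal G$ with $\Omega\cap\mathcal G=\emptyset$, the defender wins from $(p,e)$. It is *exact* if this holds at every $(p,e)$.

**Problem 1 (Validity of the SRS Test).** Determine the exact pairs $(U,V)$, and construct winning strategies for coalitions formed from them.

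## III. Defense Coordination Under General Velocity Constraints

This section replaces the game by a static condition on one defender. We omit the index $i$ when only one defender is involved.

### A. Safe-Reachable Set

The attacker's *lead* at a point $q$ is

$$\varphi(q)=\varphi(q;p,e)=b(p,q)-a(e,q).$$

If $x$ lies on an optimal attacker path from $e$ to $q$, then $b(p,q)\le b(p,x)+a(x,q)$. Hence

$$\varphi(q)\le\varphi(x)\le\varphi(e)=b(p,e). \tag{3}$$

**Proposition 1 (Level Set Representation).** We have $\Omega=\{q:\varphi_i(q)\ge\rho_i\text{ for all }i\}$.

*Proof.* Suppose that $\varphi_i(q)\ge\rho_i$ for all $i$, and let the attacker move optimally to $q$. For any motion of defender $i$,

$$b_i(p_i(t),e(t))\ge b_i(p_i,q)-t-\big(a(e,q)-t\big)\ge\rho_i .$$

If instead $\varphi_i(q)<\rho_i$, defender $i$ can move optimally to $q$ and wait there. Then (2) holds whenever the attacker arrives. ∎

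### B. Response Property

Suppose that $\varphi(\cdot\,;p,e)\le\sigma$ on a set $Q$. We call $p'$ a *response to $e'$ on $(Q,\sigma)$* if

$$b(p,p')\le a(e,e')\quad\text{and}\quad\varphi(q;p',e')\le\sigma\ \text{ for all }q\in Q. \tag{4}$$

The pair $(U,V)$ has the *response property* if, for all $p,e,e'$ and all $\sigma\ge0$, there is a response on $(\{\varphi\le\sigma\},\sigma)$.

One case is immediate. If $b(p,e')\le a(e,e')+\sigma$, the defender can move to a point $p'$ with $b(p',e')\le\sigma$. By (3), this is a response on every set. We call it the *trivial response*.

**Lemma 1 (Necessity of Responses).** Let $\sigma\ge0$.

1. Let $\mathcal G$ be compact with $\varphi\le\sigma$ on $\mathcal G$. If the defender wins from $(p,e)$ for every $\rho>\sigma$, then every $e'$ has a response on $(\mathcal G,\sigma)$.
2. If $(U,V)$ is exact at $(p,e)$, then every $e'$ has a response on $(\{\varphi\le\sigma\},\sigma)$.

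*Proof.* Put $h=a(e,e')$ and fix $\rho>\sigma$. Let the attacker move optimally to $e'$, and let $p(t)$ be the answer of a winning strategy.

If capture occurs at some $t\le h$, then $b(p,e')<t+\rho+(h-t)$, so there is a trivial response on $(\mathcal G,\rho)$. Otherwise $p(h)$ is a response on $(\mathcal G,\rho)$, since if it were not, Proposition 1 would let the attacker continue safely to $\mathcal G$. The ball $\{p':b(p,p')\le h\}$ is compact, so letting $\rho\downarrow\sigma$ proves part 1.

For part 2, apply part 1 to each finite subset of $\{\varphi\le\sigma\}$. The corresponding sets of responses are compact and have the finite intersection property. ∎

### C. Defense-Winning Strategy

Given a nonempty compact set $Q$ and a sampling period $h$, consider the following feedback. At time $kh$ the defender selects

$$p^{k}\in\operatorname*{arg\,min}_{p':\ b(p(kh),p')\le h}\ \max_{q\in Q}\ \varphi\big(q;p',e(kh)\big), \tag{5}$$

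moves optimally to $p^k$, and waits for the next sampling time.

**Theorem 1 (Defense-Winning Strategy).** A pair is exact if and only if it has the response property. If each pair $(U,V_i)$ is exact at $(p_i,e)$, the coalition wins if and only if $\Omega\cap\mathcal G=\emptyset$. For exact pairs, it then wins with each defender applying (5) to a fixed part of $\mathcal G$.

*Proof.* Necessity of the response property is Lemma 1.

Conversely, assume the response property for levels $\sigma>0$. Let $Q$ be compact with $\varphi<\rho$ on $Q$ initially. Choose $\sigma\in(0,\rho)$ with $\varphi\le\sigma$ on $Q$, and choose $h<(\rho-\sigma)/2$. The minimum in (5) is at most $\sigma$ for $k=0$. If it is at most $\sigma$ at step $k$, a response at $(p^k,e(kh))$ to $e((k+1)h)$ shows that it is at most $\sigma$ at step $k+1$. If $e(t)=q\in Q$ with $kh\le t\le(k+1)h$, then

$$b(p(t),q)\le h+b(p^k,q)\le h+\sigma+a(e(kh),q)\le\sigma+2h<\rho .$$

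Thus the attacker is captured no later than its first visit to $Q$.

For a coalition with $\Omega\cap\mathcal G=\emptyset$, compactness gives $\delta>0$ such that the sets $Q_i=\{q\in\mathcal G:\varphi_i(q)\le\rho_i-\delta\}$ cover $\mathcal G$. Defender $i$ guards $Q_i$. If $\Omega$ meets $\mathcal G$, the attacker succeeds by Definition 1. ∎

**Remark 1 (Defense Allocation).** For exact pairs, the SRS test gives the true outcome of every game between a coalition and one attacker. It therefore supplies correct rewards for the allocation program of [2].

## IV. Position-Independent Velocity Sets

In this section the fields are constant, so $a(x,y)=g_U(y-x)$ and $b(x,y)=g_V(y-x)$. We first relate exactness to convexity and then classify the exact models with $V=U$.

### A. Exactness and Convexity

Let $A(p,e)=\{q:\varphi(q;p,e)>0\}$ be the point-capture dominance region. In [2], convexity of the SRS is what makes the test a convex program. The next theorem shows that convexity also governs whether the test is correct.

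**Theorem 2 (Convexity Criterion).** Let $U\subset V$ be bodies.

1. If $A(p,e)$ is convex for all $p,e$, then $(U,V)$ is exact.
2. If $V$ is strictly convex and $A(p,e)$ is not convex, then exactness fails at $(p,e)$ for a target that is a line segment.

*Proof.* 1) The minimum of $b(y,q)$ over $y\in p+\sigma V$ is $\max\{b(p,q)-\sigma,0\}$. Hence, as observed for balls in [10],

$$A_\sigma(p,e):=\{\varphi>\sigma\}=\bigcap_{y\in p+\sigma V}A(y,e). \tag{6}$$

This set is open and convex. Let $e'=e+hu$ with $u\in\partial U$ and $h>0$. We need $p'\in p+hV$ with $A_\sigma(p',e')\subset A_\sigma(p,e)$.

If $e'\notin A_\sigma(p,e)$, use the trivial response. If the whole ray from $e$ along $u$ lies in $A_\sigma(p,e)$, then $u$ is a recession direction and $p'=p+hu$ works.

Otherwise the ray leaves the set at $q=e+tu$ with $t>h$, and $q=p+(t+\sigma)v$ for some $v\in\partial V$. Put $p'=p+hv$, and let $T$ be the homothety with center $q$ and ratio $\lambda=1-h/t$. Then $Te=e'$ and

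$$T(p+\sigma V)=p'+\sigma\big((1-\lambda)v+\lambda V\big)\subset p'+\sigma V .$$

By (6) and convexity, $A_\sigma(p',e')\subset T(A_\sigma(p,e))\subset A_\sigma(p,e)$.

2) The set $A=A(p,e)$ is nonempty, so $p\ne e$. For $u\in\partial U$ and $t,s>0$,

$$\varphi(e+tu)\le0\quad\Longrightarrow\quad\varphi(e+(t+s)u)<0. \tag{7}$$

Indeed, $b(p,e+(t+s)u)\le b(p,e+tu)+s\,g_V(u)\le t+s$. By strict convexity, equality throughout would force $e+tu-p=tu$, that is, $p=e$.

Take $x,y\in A$ with $[x,y]\not\subset A$. After a slight dilation about $e$, (7) lets us assume that $\varphi<0$ at some point of $[x,y]$. Let $\mathcal G$ be the maximal subsegment around this point on which $\varphi\le0$, and let $q$ be its endpoint nearer to $x$. Then $a(e,q)=b(p,q)=:t>0$. Let $T$ be a homothety with center $q$ and ratio $\lambda\in(0,1)$ so small that $Ty\in\mathcal G$.

The SRS misses $\mathcal G$ for every $\rho>0$. If the defender won for every such $\rho$, Lemma 1 would give a response $p'$ to $Te$ on $(\mathcal G,0)$. It satisfies $b(p,p')\le(1-\lambda)t$ and $b(p',q)\le\lambda t$, so $p'=Tp$ by strict convexity. But then $\varphi(Ty;p',Te)=\lambda\varphi(y;p,e)>0$, a contradiction. ∎

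### B. Classification for Identical Robots

Without strict convexity, the defender may be able to approach many points at full speed simultaneously. This gives a second source of exactness.

**Definition 3 (Apex Polytope).** A facet *faces* a vector $z$ if its outer normal has positive inner product with $z$. A polytope is an *apex polytope* if, for every $z\neq0$, the facets facing $z$ have a common vertex.

Examples are simplices, parallelotopes, Cartesian products of simplices, and pyramids over parallelograms.

**Proposition 2 (Apex Polytopes).** If the body $V$ is an apex polytope, then $(U,V)$ is exact for every body $U\subset V$.

*Proof.* See Appendix A. ∎

**Proposition 3 (Strictly Convex Bodies).** If $U$ is strictly convex and $(U,U)$ is exact, then $U$ is an ellipsoid centered at the origin.

*Proof.* See Appendix B. ∎

The next proposition is the main step. It shows that, in an exact model, a single segment in the boundary forces the whole body to be polyhedral.

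**Proposition 4 (Bodies with a Boundary Segment).** If $U$ is not strictly convex and $(U,U)$ is exact, then $U$ is an apex polytope.

*Proof.* See Appendix C. ∎

**Theorem 3 (Classification of Velocity Sets).** Let $U\subset\mathbb R^n$ be a body, with $n\ge2$. Then $(U,U)$ is exact if and only if $U$ is an ellipsoid centered at the origin or an apex polytope. In the plane, these bodies are the centered ellipses, the triangles and the parallelograms. If $U=-U$, they are the ellipsoids and the parallelotopes.

*Proof.* Necessity follows from Propositions 3 and 4. For a centered ellipsoid, each $A(p,e)$ is a half-space or is empty. Sufficiency therefore follows from Theorem 2 and Proposition 2.

In an apex polygon, at most two edges face any direction. Taking generic directions $z$ and $-z$ shows that there are at most four edges. With four edges, exactly two face every generic direction, which forces the normals to come in opposite pairs.

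Finally, let $U=\{v:|\ell_j\cdot v|\le1\text{ for all }j\}$ be an apex polytope, with one $\ell_j$ for each pair of opposite facets. Suppose that the $\ell_j$ are dependent. After changing signs, take a minimal relation $\sum_{j\in J}c_j\ell_j=0$ with all $c_j>0$. Then $|J|\ge3$. For each $i\in J$ there is $z$ with $\ell_j\cdot z>0$ for $j\in J\setminus\{i\}$, and necessarily $\ell_i\cdot z<0$. Evaluating the relation at the common vertex gives $c_i=\sum_{j\ne i}c_j$. This cannot hold for every $i$ when $|J|\ge3$. So the $\ell_j$ are independent and $U$ is a parallelotope. ∎

## V. Position-Dependent Velocity Sets

We now consider smooth fields. We derive a first-order form of the response property and use it to study faster defenders. We then return to identical robots.

### A. Heading Criterion

Call $q$ *regular for $x$* if $q\ne x$ and $q$ is not a cut point of $x$. This includes all points sufficiently close to $x$ and all interior points of optimal paths from $x$. In that case the travel time is smooth near $(x,q)$, and there is a unique optimal path, with initial velocity $u(x,q)$. For $q,q'$ regular for $x$, define

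$$\Delta^U_x(q,q')=1+\partial_xa(x,q')\cdot u(x,q).$$

This is the rate at which a robot heading for $q$ loses time toward $q'$. For a Riemannian metric it equals one minus the cosine of the angle at $x$ between the two paths. Note that $\Delta^{\gamma U}=\Delta^U$.

The covector $-\partial_xa(x,q')$ attains its maximum over $U(x)$, equal to $1$, at $u(x,q')$. Positive curvature of $\partial U(x)$ therefore gives, uniformly for $x$ in a compact set,

$$c\,|u(x,q)-u(x,q')|^2\le\Delta^U_x(q,q')\le C\,|u(x,q)-u(x,q')|^2 \tag{8}$$

with constants $c,C>0$.

**Definition 4 (Heading Inequality).** The *heading inequality* holds at $(p,e)$ if

$$\Delta^V_p(q,q')\le\Delta^U_e(q,q') \tag{9}$$

whenever $\varphi(q)=\varphi(q')\ge0$ and both points are regular for $p$ and for $e$, in the respective fields.

**Lemma 2 (Necessity).** If $(U,V)$ is exact at $(p,e)$, then the heading inequality holds at $(p,e)$.

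*Proof.* Let $\sigma=\varphi(q)$, and let $e_h$ and $p_h$ be the points reached after a short time $h$ on the optimal paths to $q$. Lemma 1 gives a response $p'$ to $e_h$ on $(\{\varphi\le\sigma\},\sigma)$. It satisfies $b(p,p')\le h$ and $b(p',q)\le b(p,q)-h$, so $p'=p_h$. Hence $\varphi(q';p_h,e_h)\le\varphi(q';p,e)$. Differentiating at $h=0$ gives (9). ∎

A smooth field is *simple* if each ordered pair of points is joined by only one optimal path.

**Lemma 3 (Simple Fields).** For a simple field, every geodesic is optimal for all time, and $(x,\xi)\mapsto(x,\exp_x\xi)$ is a $C^1$ diffeomorphism of $T\mathcal D$ onto $\mathcal D\times\mathcal D$.

*Proof.* Fix $x$. Send each $q$ to the initial velocity of its optimal path multiplied by $a(x,q)$. This map into $T_x\mathcal D$ is injective, and it is continuous by uniqueness and compactness. Its image is open by invariance of domain. The image is also the closed set $\{\xi:a(x,\exp_x\xi)=g_{U(x)}(\xi)\}$, so it is all of $T_x\mathcal D$. Thus geodesics are optimal for all time and have no conjugate points. The exponential map is $C^1$ [20], and the inverse function theorem completes the proof. ∎

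**Proposition 5 (Construction of Responses).** Let $U,V$ be simple, with $\gamma U\subset V$ for some $\gamma>1$. Let $0<\sigma<\rho$, let $\varphi(\cdot\,;p,e)\le\sigma$ on $Q$, and let $e(t)$ be the optimal path from $e$ to $e'$. Suppose that the heading inequality holds at every state $(\tilde p,e(t))$ such that $\varphi(q;\tilde p,e(t))\le\rho$ for some $q\in Q$. Then $e'$ has a response on $(Q,\sigma)$.

*Proof.* See Appendix D. ∎

**Theorem 4 (Heading Criterion).** Let $U,V$ be simple, with $\gamma U\subset V$ for some $\gamma>1$. Then $(U,V)$ is exact if and only if the heading inequality holds at every state.

*Proof.* Necessity is Lemma 2. Proposition 5 gives the response property for $\sigma>0$, which is all that the proof of Theorem 1 uses. ∎

### B. Effect of a Speed Advantage

For the rest of this section, $V=\gamma U$ with speed ratio $\gamma\ge1$, so that $b=a/\gamma$. If $\varphi(q)\ge0$, then $\gamma a(e,q)\le a(p,e)+a(e,q)$. For $\gamma\ge2$ this gives

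$$a(e,q)\le 2a(p,e)/\gamma. \tag{10}$$

A fast defender thus sees the whole SRS within a narrow range of headings.

**Proposition 6 (Fast Defenders).** Let $U$ be simple and let $K\subset\mathcal D$ be compact. For all sufficiently large $\gamma$, the heading inequality for $(U,\gamma U)$ holds on $K\times K$.

*Proof.* See Appendix E. ∎

**Theorem 5 (Exactness at High Speed).** Let $U$ be a smooth field.

1. If $U$ is simple, then for every compact $K$ there is $\gamma_K$ such that $(U,\gamma U)$ is exact at every state in $K\times K$ whenever $\gamma\ge\gamma_K$.
2. If $U$ is not simple, there is a compact $K$ such that, for every $\gamma\ge1$, exactness fails at some state in $K\times K$.

*Proof.* 1) Identify $\mathcal D$ with $\mathbb R^n$ by Lemma 3. On compact sets, $a(x,y)$ is comparable to $|x-y|$. Below, $\gamma\ge2$ and the constants depend only on $K$ and $U$.

Let $p_0,e_0\in K$, write $\varphi_0=\varphi(\cdot\,;p_0,e_0)$, and let the SRS miss $\mathcal G$. We may assume that there is no initial capture, so $\rho\le\varphi_0(e_0)\le C/\gamma$. Choose $\sigma\in(0,\rho)$ with $\varphi_0\le\sigma$ on $\mathcal G$. Put

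$$A_0=\{\varphi_0\ge\sigma\},\qquad Q=\{\varphi_0=\sigma\}.$$

By (10), $A_0$ lies in a fixed compact set, and $a(x,y)\le C/\gamma$ for $x,y\in A_0$. The attacker must visit $Q$ no later than $\mathcal G$, and it stays in $A_0$ until then.

Apply (5) to $Q$ with $h<(\rho-\sigma)/2$. The proof of Theorem 1 needs responses only between consecutive sampled positions in $A_0$. If $e$ lies on an optimal path between two such positions and $q\in Q$, then $a(e,q)\le h+C/\gamma\le C'/\gamma$. If also $\varphi(q;\tilde p,e)\le\rho$, then $a(\tilde p,q)\le\gamma\rho+C'\le C''$. Hence all states in the hypothesis of Proposition 5 lie in a compact set that does not depend on $\gamma$, $\rho$ or $\mathcal G$. For large $\gamma$, Propositions 6 and 5 supply the responses.

2) Let two optimal paths of duration $T$ lead from $p$ to $q$. Their initial velocities differ, and so do their final velocities $y_1,y_2$. Let $q_1,q_2$ be their points at time $T-s$. These points are regular for $p$, and $\Delta_p^U(q_1,q_2)$ is a positive number independent of $s$.

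Fix a small $t<T/(2\gamma)$. The backward sphere $S=\{e:a(e,q)=t\}$ is compact and connected, and $a$ is smooth near $S\times\{q\}$. As $e$ runs over $S$, the covector $\partial_qa(e,q)$ takes every direction. Therefore

$$a(e,q_1)-a(e,q_2)=s\,\partial_qa(e,q)\cdot(y_2-y_1)+o(s)$$

changes sign on $S$ for small $s$, and so vanishes at some $e\in S$. There $\varphi(q_1)=\varphi(q_2)>0$.

As $s\to0$, we have $\Delta_e^U(q_1,q_2)\to0$ uniformly on $S$. Thus (9) fails for small $s$, and Lemma 2 applies. We may take $K=\{x:a(x,q)\le T\}$. ∎

### C. Curvature and Rigidity

For negatively curved Riemannian terrain, the required speed ratio can be given explicitly and uniformly over all initial positions. We use the following case of [18, Theorem A].

**Proposition 7 (Lang–Schroeder).** Let $\kappa\le0$. Let $X$ be a complete Riemannian manifold with sectional curvature at least $\kappa$, and let $Y$ be a complete $\mathrm{CAT}(\kappa)$ space. Every 1-Lipschitz map from a subset of $X$ to $Y$ extends to a 1-Lipschitz map on $X$.

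**Proposition 8 (Pinched Curvature).** Let $U$ be the unit-ball field of a complete simply connected Riemannian manifold with sectional curvature in $[-\beta^2,-\alpha^2]$, where $0\le\alpha\le\beta$. Let $\gamma\ge1$. If $\gamma\alpha\ge\beta$, then $(U,\gamma U)$ is exact. If $\gamma\alpha<\beta$, some such surface is not exact.

*Proof.* See Appendix F. ∎

**Theorem 6 (Rigidity for Identical Robots).** Let $U$ be a smooth field. Then $(U,U)$ is exact if and only if $(\mathcal D,a)$ is isometric to Euclidean space or to a hyperbolic space of constant curvature.

*Proof.* Sufficiency is Proposition 8 with $\alpha=\beta$ and $\gamma=1$. Suppose that $(U,U)$ is exact. By Theorem 5, $U$ is simple.

*The metric is Riemannian.* In a chart centered at $x$, we have $a(\varepsilon y,\varepsilon y')/\varepsilon\to g_{U(x)}(y'-y)$ uniformly on bounded sets as $\varepsilon\to0$. Take data $p,e,e',\sigma$ for the constant field $U(x)$, a finite set $Q\subset\{\varphi\le\sigma\}$, and $\eta>0$. For small $\varepsilon$, the smooth model has a response at $(\varepsilon p,\varepsilon e)$ to $\varepsilon e'$ on $(\varepsilon Q,\varepsilon(\sigma+\eta))$. Divided by $\varepsilon$, these responses stay bounded.

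Taking limit points as $\varepsilon\to0$ and then $\eta\to0$ gives a response on $(Q,\sigma)$ for the constant field. By the finite intersection property, that field has the response property. Proposition 3 shows that $U(x)$ is a centered ellipsoid.

*Bisectors contain their geodesics.* Let $p\ne e$ and $B=\{q:a(p,q)=a(e,q)\}$. At $q\in B$, the geodesics from $p$ and $e$ have the same length, so their final velocities $y_p,y_e$ differ. Hence $B$ is a smooth hypersurface, closed in $\mathcal D$, with normal $y_p-y_e$ at $q$.

Let $p_h,e_h$ be the points at time $h<a(e,q)$ on these geodesics. As in Lemma 2, the response to $e_h$ at level $0$ must be $p_h$. Thus $a(p_h,q')\le a(e_h,q')$ for every $q'\in B$. Exchanging the two robots gives equality. Letting $h\uparrow a(e,q)$, the first variation formula gives

$$\langle y_p-y_e,\ u(q,q')\rangle=0\qquad\text{for all }q'\in B\setminus\{q\}.$$

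So $B$ is contained in the connected hypersurface $\exp_q(T_qB)$. It is open and closed there, so the two sets coincide. In particular, $B$ contains the geodesic from $q$ to each of its points.

Busemann's theorem [19, (47.4)] implies the following. A complete connected Riemannian manifold of dimension at least two, in which each bisector contains a shortest path between any two of its points, is Euclidean, hyperbolic or a round sphere. The sphere is not simple. ∎

## VI. Examples

We apply the results to three common robot models.

### A. Separate Horizontal and Vertical Speed Limits

Let $U=\{v\in\mathbb R^3:v_1^2+v_2^2\le1,\ |v_3|\le1\}$ and $V=\gamma U$. Theorem 3 shows that this quadcopter model is not exact for $\gamma=1$. In fact it fails for every $\gamma\ge1$, with a convex target.

Put $L=\sqrt{\gamma^2-1/4}$, $e=0$, $p=(-L,0,1)$ and $\mathcal G=\{(0,s,1):|s|\le1/2\}$. On $\mathcal G$ we have $a(e,\cdot)=1\ge b(p,\cdot)$, so the SRS misses $\mathcal G$ for every $\rho>0$.

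Let the attacker climb vertically for time $1/2$. It can then reach either endpoint of $\mathcal G$ in time $1/2$. Meanwhile the defender stays at distance at least $L-\gamma/2>0$ from the plane $x_1=0$. Its horizontal distance to one of the endpoints is therefore at least

$$\sqrt{(L-\gamma/2)^2+1/4}=\sqrt{\gamma^2/4+\gamma(\gamma-L)}>\gamma/2 .$$

For small $\rho$, the attacker reaches that endpoint safely.

### B. Uniform Wind

Let $U$ and $V$ be the balls of radii $1$ and $\gamma\ge1$ centered at a wind velocity $w$, with $|w|<1$. Then $(U,V)$ is exact if and only if $|w|\le\gamma-1$.

To see this, put $e=0$, $p=-z\ne0$ and $t=g_U(q)$. Then $|q-tw|=t$, and $q\in A(p,e)$ means $|q-tw+z|>\gamma t$. Equivalently,

$$2z\cdot q+|z|^2>f(t),\qquad f(t)=(\gamma^2-1)t^2+2(z\cdot w)t .$$

Every $q$ with $t<t_1:=|z|/(\gamma+1)$ lies in $A(p,e)$.

If $|w|\le\gamma-1$, then $f'(t_1)\ge0$. Replacing $f$ by the convex nondecreasing function $\min_{s\ge t}f(s)$ leaves the set unchanged. Since $g_U$ is convex, so is $A(p,e)$.

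If $|w|>\gamma-1$, take $z=-w$, so that $f'(t_1)<0$. The boundary of $A(p,e)$ meets the ray along $w$ at a point $q_1$ with $t=t_1$. Nearby boundary points have $t>t_1$, and hence $w\cdot q>w\cdot q_1$. The midpoint of two such points, symmetric about the ray, lies beyond $q_1$. There $\varphi<0$ by (7), so $A(p,e)$ is not convex. Theorem 2 gives both conclusions.

### C. Planar Terrain

Let identical robots move on $\mathbb R^2$ with a smooth speed limit $c(x)$ that is bounded between positive constants. By Theorem 6, exactness requires an isometry from the metric $|dx|/c(x)$ onto the Euclidean or the hyperbolic plane. Such an isometry is a conformal bijection defined on the whole plane, so it must be a similarity onto the Euclidean plane. The model is therefore exact if and only if $c$ is constant.

## VII. Conclusion

We determined when the safe-reachable set decides the single-attacker reach-avoid game for identical first-order robots in obstacle-free domains. Among constant velocity sets, only centered ellipsoids and apex polytopes qualify. Among smooth position-dependent models, only Euclidean and hyperbolic spaces do. A sufficient speed advantage extends the test, on compact sets of initial positions, to precisely those smooth models whose optimal paths are unique. Two questions remain open. The first is which further models become exact when targets are required to be convex. The second is how to compute the winning region efficiently when exactness fails.

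## Appendix

### A. Proof of Proposition 2

Write $V=\{v:\ell_j\cdot v\le1\text{ for all }j\}$, with one $\ell_j$ for each facet. Put $h=a(e,e')$ and $y=e'-p$. We first find $x\in hV$ with

$$\ell_j\cdot x\ge\min\{h,\ \ell_j\cdot y\}\quad\text{for all }j. \tag{11}$$

Let $\eta=h/m$, $x_0=0$ and $x_{k+1}=x_k+\eta v_k$. Here $v_k$ is a common vertex of the facets facing $y-x_k$, and $v_k=0$ if $x_k=y$. With $C=\max_j\max_{v\in V}|\ell_j\cdot v|$, induction gives

$$\ell_j\cdot x_k\ge\min\{k\eta,\ \ell_j\cdot y\}-C\eta .$$

Indeed, if $\ell_j\cdot(y-x_k)>0$, the left side grows by $\eta$. Otherwise $\ell_j\cdot x_{k+1}\ge\ell_j\cdot y-C\eta$. A limit point of $x_m\in hV$, as $m\to\infty$, satisfies (11).

Put $p'=p+x$. If $\varphi(q;p,e)\le\sigma$, then for every $j$,

$$\ell_j\cdot(q-p')\le\max\{b(p,q)-h,\ b(e',q)\}\le a(e',q)+\sigma .$$

Thus $p'$ is a response, and Theorem 1 applies. ∎

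### B. Proof of Proposition 3

Write $g=g_U$, and take $e=0$ and $p=-z\ne0$. By Theorem 2, the disjoint open sets $A(p,e)=\{\varphi>0\}$ and $A(e,p)=\{\varphi<0\}$ are convex. By (7), their union is dense. They are therefore complementary open half-spaces, and for some vector $\theta$,

$$\{q:g(q+z)=g(q)\}=\{q:\theta\cdot q=1\},\qquad\kappa:=-1-\theta\cdot z>0 .$$

Let $L_zx=x+(\theta\cdot x)z$. This invertible linear map fixes $\theta^\perp$ pointwise and sends $z$ to $-\kappa z$. By homogeneity,

$$g(L_zx)=g(x)\quad\text{whenever }\theta\cdot x\ge0. \tag{12}$$

If $x\ne y$ lie in $\partial U$ and $z=y-x$, then $\theta\cdot x=1$ and $L_zx=y$. So $g$ has the same local form, up to a linear change of variables, at any two boundary points.

By Alexandrov's theorem, $g$ has a second-order Taylor expansion at some boundary point, and hence at all of them. At a point of $U$ farthest from the origin, the quadratic term is positive definite on the tangent hyperplane. The same is therefore true at every boundary point.

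Now fix $z$ and take $x_0\in\partial U\cap\theta^\perp$. By (12), $g(x_0-sz)=g(x_0+\kappa sz)$ for all $s>0$. The first-order terms show that $z$ is tangent at $x_0$. The second-order terms then give $\kappa=1$. Thus $L_z$ is an involution, and by (12) it preserves $U$.

The linear symmetry group of $U$ is therefore transitive on $\partial U$. Being compact, it preserves an inner product, and $\partial U$ is a sphere about the origin for that inner product. ∎

### C. Proof of Proposition 4

For $x\in U$, let $F(x)$ be the smallest face of $U$ containing $x$. Thus $u\in F(x)$ if and only if $x=\lambda u+(1-\lambda)\tilde x$ for some $\lambda\in(0,1)$ and $\tilde x\in U$. Every smaller positive $\lambda$ then works as well.

Call $X\subset\partial U$ *conical* if $C(X):=\bigcap_{x\in X}F(x)$ is nonempty. Faces are compact, so a set is conical if all its finite subsets are. A conical set contains at most one extreme point of $U$.

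**Step 1: transfer of conical sets.** *Let $x_j,y_j\in\partial U$ satisfy $(t_j+\sigma)y_j=z+t_jx_j$, where $t_j>0$ and where $z$ and $\sigma\ge0$ do not depend on $j$. If $\{x_j\}$ is conical, then so is $\{y_j\}$.*

We may assume that the family is finite. Put $e=0$, $p=-z$ and $q_j=t_jx_j$, so that $\varphi(q_j)=\sigma$. Take $u\in C(\{x_j\})$. For small $h>0$ we have $q_j-hu\in(t_j-h)U$ for all $j$. A response to $e'=hu$ has the form $p+hv$ with $v\in U$, and it satisfies

$$(t_j+\sigma)y_j-hv\in(t_j+\sigma-h)U .$$

Hence $v\in F(y_j)$ for all $j$.

**Step 2: neighborhoods of extreme points.** *Let $\{x,x'\}$ be conical and let $y$ be extreme. Suppose that*

$$w=y+\alpha(x-y)+\beta(x'-y)\in\partial U,\qquad|\alpha|+|\beta|<1. \tag{13}$$

*Then $y\in F(w)$.*

If $\alpha,\beta\ge0$, then $w$ is a convex combination with positive weight on $y$. If $\alpha,\beta\le0$, then $y$ is a convex combination of $w,x,x'$ with positive weight on $w$, so $w=y$.

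Otherwise, by symmetry, $\alpha<0<\beta$. With $t=-\alpha$, $t'=\beta$ and $\sigma=1-\beta$, equation (13) reads

$$(t+\sigma)y-tx=(t'+\sigma)w-t'x' .$$

By Step 1, $\{y,w\}$ is conical. Since $F(y)=\{y\}$, the claim follows.

**Step 3: an open conical set exists.** For $k=1,\dots,n$ we construct the following objects:

- a $k$-dimensional affine subspace $H$, and a point $c$ interior to $U\cap H$ relative to $H$;
- a nonempty open set $\Theta$ of unit directions of $H$;
- for $\theta\in\Theta$, points $x(\theta),x'(\theta)\in\partial U$ on the line $c+\mathbb R\theta$, on opposite sides of $c$ and continuous in $\theta$, which together form one conical set.

For $k=1$, use a segment in $\partial U$, its midpoint, and one interior point of the segment on each side of the midpoint.

Suppose that the objects are given for some $k<n$. Choose an extreme point $y\notin H$, and let $H'$ be the affine hull of $H$ and $y$. Fix $\theta_0\in\Theta$. Let $\Pi$ be the plane through $y$, $x(\theta_0)$ and $x'(\theta_0)$, and let $W\subset\Pi$ be the open set $|\alpha|+|\beta|<1$ in the coordinates of (13).

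Since $y$ is extreme, it lies outside the convex hull of the compact set $(U\cap\Pi)\setminus W$. Some line in $\Pi$ strictly separates $y$ from that set. This line meets $U$ only inside $W$. Because $c\notin W$, it crosses the open segment from $y$ to $c$ at a point $c'$. The point $c'$ is interior to $U\cap H'$ relative to $H'$.

Let $\theta_0'$ be the direction of this line, oriented so that its projection onto the directions of $H$ along $c-y$ is a positive multiple of $\theta_0$. For a direction $\theta'$ of $H'$ near $\theta_0'$, the normalized projection $\theta$ lies in $\Theta$. The chord of $U$ through $c'$ with direction $\theta'$ lies in the plane through $y$, $x(\theta)$ and $x'(\theta)$. Its endpoints lie in $\partial U$ and depend continuously on $\theta'$. So they satisfy (13) for $\theta'$ near $\theta_0'$.

By Step 2, all these endpoints form a conical set with common point $y$. This gives the objects for $k+1$. For $k=n$, the endpoints fill a nonempty open conical set $O_0\subset\partial U$.

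**Step 4: every side of $U$ is conical.** For a unit vector $z$, let

$$Y_z=\{y\in\partial U:\ y-sz\in\operatorname{int}U\text{ for some }s>0\}.$$

This set is open in $\partial U$ and connected. Sliding along chords parallel to $z$ gives a homeomorphism $\tau_z:Y_{-z}\to Y_z$. By Step 1 with $\sigma=0$, both $\tau_z$ and its inverse preserve conical sets.

Only countably many faces have the form $\Phi=C(O)$ with $O$ nonempty, open and conical. Indeed, $O$ is a union of members of a countable base. A strictly decreasing chain of faces loses dimension at each step, so finitely many of these members determine $C(O)$. For each such face $\Phi$, let $O_\Phi$ be the union of all open sets $O$ with $\Phi\subset C(O)$. Fix a countable dense subset $E_\Phi$ of the boundary of $O_\Phi$ in $\partial U$.

A maximal open conical subset $O$ of $Y_z$ equals $O_{C(O)}\cap Y_z$. Such a subset exists whenever $Y_z$ contains a nonempty open conical set. To obtain one, choose $O\subset Y_z$ with $\dim C(O)$ minimal and take $O_{C(O)}\cap Y_z$.

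Call $z$ *bad* if $Y_{-z}$ contains a nonempty open conical set but is not conical. For bad $z$, the map $\tau_z$ sends a maximal set $O_\Phi\cap Y_{-z}\ne Y_{-z}$ onto a maximal set $O_{\Phi'}\cap Y_z$. By connectedness, $Y_{-z}$ meets the boundary of $O_\Phi$. Being open, it contains some $x\in E_\Phi$. Then $\tau_z(x)$ lies in the boundary of $O_{\Phi'}$, which is nowhere dense in $\partial U$.

For fixed $x$, the map $z\mapsto\tau_z(x)$ is a homeomorphism from an open set of directions onto an open subset of $\partial U$. There are countably many triples $(\Phi,\Phi',x)$, so the bad directions form a meager set.

Take a point of $O_0$ at which $U$ has a unique normal $\ell$. If $\ell\cdot z\neq0$, this point lies in $Y_z$ or in $Y_{-z}$. If also neither $z$ nor $-z$ is bad, then one of these two sets is conical, and hence both are. By Baire's theorem, $Y_z$ is conical for a dense set of $z$. For arbitrary $z$, each finite subset of $Y_z$ lies in $Y_{z'}$ for all $z'$ near $z$. Therefore every $Y_z$ is conical.

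**Step 5: conclusion.** Finitely many of the open sets $Y_z$ cover $\partial U$, and each contains at most one extreme point. So $U$ is a polytope. The relative interiors of the facets facing $z$ lie in $Y_z$. These facets therefore have a common point, and hence a common vertex. ∎

### D. Proof of Proposition 5

By compactness we may assume that $Q$ is finite and nonempty. Let $h=a(e,e')$ and $\Psi(p,e)=\max_{q\in Q}\varphi(q;p,e)$. Fix $\varepsilon>0$ with $\sigma+\varepsilon h\le\rho$. Consider the times $t\in[0,h]$ for which some $\tilde p$ satisfies

$$b(p,\tilde p)\le t,\qquad\Psi(\tilde p,e(t))\le\sigma+\varepsilon t. \tag{14}$$

These times form a closed set containing $0$. Suppose that its maximum $t$ is less than $h$, and let $\lambda=\Psi(\tilde p,e(t))$. We show that (14) persists slightly beyond $t$.

If $\lambda<\sigma+\varepsilon t$, the defender can stay at $\tilde p$. So assume that $\lambda=\sigma+\varepsilon t>0$. By (3), $\lambda\le b(\tilde p,e(t))$.

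If $\lambda=b(\tilde p,e(t))$, let the defender move optimally toward $e(t)$. For a short time its travel time to the attacker remains at most $\lambda$, and (3) gives $\Psi\le\lambda$.

If $\lambda<b(\tilde p,e(t))$, extend the attacker's geodesic indefinitely. By Lemma 3, the lead $\varphi(\cdot\,;\tilde p,e(t))$ at the point reached after a further time $s$ is at most $b(\tilde p,e(t))+s/\gamma-s$. So the geodesic reaches a point $q^*$ where this lead equals $\lambda$. Let the defender head for $q^*$.

A point with lead $\lambda$ differs from both $\tilde p$ and $e(t)$, and is therefore regular for both. For each $q\in Q$ with lead $\lambda$, the right derivative of that lead is

$$\Delta^V_{\tilde p}(q^*,q)-\Delta^U_{e(t)}(q^*,q)\le0 .$$

Since $Q$ is finite, (14) again persists.

Hence the maximum is $h$. Letting $\varepsilon\to0$ gives a response. ∎

### E. Proof of Proposition 6

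Identify $\mathcal D$ with $\mathbb R^n$, and let $\gamma\ge2$. Take $p,e\in K$ and $q,q'$ as in Definition 4. By (10), all four points lie in a compact set independent of $\gamma$. Below, $C$ denotes constants that depend only on this set and on $U$.

Put $t=a(e,q)$, $s=a(p,q)$, $u=u(e,q)$ and $v=u(p,q)$, all computed for the field $U$. Primes denote the same quantities for $q'$. Lemma 3 and the triangle inequality give

$$|q-q'|\le C|tu-t'u'|,\qquad|sv-s'v'|\le C|q-q'|,\qquad|s-s'|\le C|q-q'| .$$

The hypothesis on the leads says that $s-\gamma t=s'-\gamma t'\ge0$. Hence $|t-t'|\le C|q-q'|/\gamma$, and

$$|q-q'|\le Ct|u-u'|+C|q-q'|/\gamma .$$

For large $\gamma$ the last term can be absorbed. Therefore

$$s|v-v'|\le|sv-s'v'|+C|s-s'|\le Ct|u-u'| .$$

Since $s\ge\gamma t>0$, we get $|v-v'|\le C|u-u'|/\gamma$. By (8), $\Delta^U_p(q,q')\le C\gamma^{-2}\Delta^U_e(q,q')$. This proves (9) for large $\gamma$. ∎

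### F. Proof of Proposition 8

Suppose that $\gamma\alpha\ge\beta$. Given $p,e,e'$ and $\sigma\ge0$, put $r=\gamma\sigma$ and

$$Q=\{\varphi\le\sigma\}=\{q:a(p,q)\le\gamma a(e,q)+r\}.$$

Let $R(q)$ be the point obtained by moving $q$ toward $p$ through the distance $\min\{r,a(p,q)\}$. In the Euclidean plane this map is 1-Lipschitz. By comparison with Euclidean triangles, it is 1-Lipschitz on the $\mathrm{CAT}(0)$ space $\mathcal D$.

Define $f=R$ on $Q$ and $f(e)=p$. The two definitions agree if $e\in Q$. The map $f$ is 1-Lipschitz from a subset of $X=(\mathcal D,\gamma a)$ to $Y=(\mathcal D,a)$. The curvature of $X$ is at least $-\beta^2/\gamma^2\ge-\alpha^2$, and $Y$ is $\mathrm{CAT}(-\alpha^2)$. Extend $f$ by Proposition 7 and put $p'=f(e')$. Then $a(p,p')\le\gamma a(e,e')$, and for $q\in Q$,

$$a(p',q)\le a(p',R(q))+r\le\gamma a(e',q)+r .$$

So $p'$ is a response, and Theorem 1 gives exactness.

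Now suppose that $\gamma\alpha<\beta$. Choose a smooth function $k:\mathbb R\to[\alpha^2,\beta^2]$ that equals $\beta^2$ for $x\le-1$ and $\alpha^2$ for $x\ge1$. Let $\psi''=k\psi$, with $\psi(0)=1$ and $\psi'(0)=0$. Then $\psi\ge1$, and $dx^2+\psi(x)^2dy^2$ is a complete metric on $\mathbb R^2$ with curvature $-k$.

Put $e=(-T,0)$, $p=(\gamma T,0)$ and $q=(0,0)$. The curve $\{\varphi=0\}$ crosses the geodesic $y=0$ orthogonally at $q$. Take $q'$ on this curve at a small distance $\varepsilon$ from $q$. The angles that $q,q'$ subtend at $e$ and at $p$ are $\varepsilon/J_e+o(\varepsilon)$ and $\varepsilon/J_p+o(\varepsilon)$. Here $J_e$ and $J_p$ are the values at $q$ of the solutions of $J''=kJ$ that start from zero with unit slope at $e$ and at $p$.

We have $J_e\ge\sinh(\beta(T-1))/\beta$ and $J_p\le C(1+T)e^{\alpha\gamma T}$. For large $T$ and small $\varepsilon$, the angle at $p$ is therefore the larger one. Thus (9) fails, and by Lemma 2 the model is not exact. ∎
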